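# On Blind Products of Stochastic Matrices and Exact Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a time-varying directed network, the decentralized projected subgradient method with row-stochastic weights is generally biased. Known corrections use out-degrees, identifiers, or extra transmitted variables. We show that none of these is needed. Under a *blind rule*, each agent transmits only its iterate, and scales its incoming weights and its step by random numbers that ignore both the network and the data.

We consider $n$ synchronous agents, convex Lipschitz objectives on a compact convex set, and networks with hitting time at most $H$. Given $H$, the horizon $K$, and $n$ within a factor of two, a blind rule with a common starting point, a shared random seed and steps of both signs has expected error $O(\sqrt{H/K}\ln^{5/2}K)$. For $H\ge32n$, no choice of scalings and steps improves this worst-case bound by more than the logarithmic factor, even with full knowledge of the network. When steps must be nonnegative, a blind rule converging on all such networks exists if and only if the nonincreasing lower bound imposed on the scalings tends to zero. A variant that stores one gradient covers unconstrained smooth non-convex objectives, including those satisfying the Polyak–Łojasiewicz (PL) condition.

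## I. Introduction

Many multi-agent systems communicate by broadcast over changing links. An agent can average what it hears, but it does not know who hears it. The mixing matrices are therefore only row-stochastic, and the basic method for minimizing $F=\frac1n\sum_i f_i$ over a set $\mathcal X$ is

$$
x_{i,k+1}=\mathcal P_{\mathcal X}\Big[\sum_{j}A_{ij}(k)x_{j,k}-s_i(k)g_{i,k}\Big],\qquad g_{i,k}\in\partial f_i(x_{i,k}). \tag{1}
$$

Its behavior is governed by infinite products of stochastic matrices. When $A(t)\cdots A(k)\to\mathbf 1\pi(k)$, the step of agent $i$ enters the consensus with weight $\pi_i(k+1)$. This weight differs between agents and depends on future links.

Xia et al. [1] proposed to remove the bias without additional communication. They let the off-diagonal weights vanish and stretched the steps by $1/A_{ii}(k)$, aiming to make influence times stretch equal across agents. Section III explains why their hypotheses do not achieve this. Their question remains: can local choices of weights and stretches make (1) exact on an unknown time-varying network, and at what cost?

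We answer it using random choices that observe nothing. The contributions are as follows, with $H$ the hitting time of Assumption 1.

- We construct random weights and stretches for which the expected product of influence and stretch is exponentially close to one, for every agent and every network with hitting time at most $H$ (Theorem 1). The construction uses a shared seed, stretches of both signs, and knowledge of $H$ and of $n$ within a factor of two.
- For convex Lipschitz problems on a compact convex set, with a common starting point and known horizon $K$, this gives expected last-iterate error $O(\sqrt{H/K}\ln^{5/2}K)$ with an absolute constant (Theorem 2). For $H\ge32n$, a lower bound of order $\min\{1,\sqrt{H/K}\}$ holds for all scalings and steps, however they are chosen (Theorem 3).
- For blind rules with nonnegative steps, vanishing weights are necessary and sufficient for exact convergence on these problems. Sufficiency needs no shared seed and no knowledge of $n$ or $H$ (Theorems 4 and 5).
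- With one stored gradient, and given $H$ and an estimate of $n$, we obtain high-probability guarantees for unconstrained smooth non-convex and PL objectives (Theorem 6).

Section II reviews related work. Section III treats the matrix products, and Section IV applies the results to optimization. Section V gives a small example, and Section VI concludes.

## II. Related Works

Ergodicity of inhomogeneous products goes back to Hajnal [2] and Wolfowitz [3]. The paper [1] studies products whose positive entries may tend to zero. Ergodicity gives agreement, but it does not determine which objective is minimized.

Iteration (1) is exact with doubly stochastic weights under standard connectivity and step conditions [4]. Subgradient-push handles time-varying digraphs using out-degrees [5]. For a fixed row-stochastic matrix, indexed agents can estimate the Perron vector [6]. For time-varying row-stochastic matrices, Xie et al. [7] use an epigraph formulation with one extra coordinate per agent.

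The closest recent result is by Liang, Song and Yuan [8]. For smooth non-convex objectives, they reach squared gradient norm $\varepsilon$ in $O(\varepsilon^{-1}\ln(1/\varepsilon))$ rounds. Their agents know $n$, have distinct indices, and transmit an additional $n$-dimensional vector.

Deterministic anonymous agents with broadcast communication cannot compute averages in general [9]. Randomized agents can estimate sums by exchanging auxiliary random samples [10], [11]. A blind rule has no such channel, since its weights and steps never depend on a received message. We know of no earlier exact method with this property on general time-varying digraphs.

Several ingredients are borrowed. A single stubborn agent attracts a connected network [12], and Lemma 1 is a version of this fact close to the anchoring argument of [8]. Random access to time slots comes from slotted ALOHA [13]. Our signed stretches perform Richardson extrapolation, which [14] applies to step-size bias. Negative steps have also proved useful in min-max problems [15]. Section IV-B reduces (1) to an inexact incremental method [16], and Lemma 2 is the last-iterate argument of [17]. The thin wedge in Theorem 3 adapts the familiar slow example for alternating projections.

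Our optimality statements concern iteration (1). Methods with additional variables and average-preserving communication can depend more favorably on the network [18].

## III. Theoretical Results on Infinite Products of Stochastic Matrices

There are $n\ge2$ agents and synchronous rounds $k=0,1,\dots$. A *network* is a sequence of row-stochastic matrices $W(k)$, fixed in advance and unknown to the agents. For example, row $i$ may put equal weights on the values that agent $i$ hears. Agent $i$ chooses a *gain* $a_i(k)\in[0,1]$, which gives

$$
A(k)=I-\operatorname{diag}(a(k))\,(I-W(k)). \tag{2}
$$

**Definition 1 (Blind rule).** A rule is *blind* if $(a_i(k),s_i(k))=\mathcal R_k(\omega_0,\omega_i)$, with the same maps $\mathcal R_k$ for all agents. Here $\omega_0$ is a shared random seed, and $\omega_1,\dots,\omega_n$ are i.i.d. private seeds independent of it. The rule is *private* if it ignores $\omega_0$. It is a *descent rule* if all $s_i(k)\ge0$. It has *floor* $\beta_k$ if all $a_i(k)\ge\beta_k$.

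Throughout, $C$ and $c$ denote positive absolute constants that may change between lines.

### A. Convergence of Products with One Speaker

**Assumption 1.** There is an integer $H\ge1$ with the following property. For every $i$ and $k$, if row and column $i$ are deleted from each factor of $W(k+H-1)\cdots W(k)$, the resulting product has row sums at most $1/2$.

Equivalently, a random walk that uses these matrices in reverse time order visits any given agent within $H$ steps with probability at least $1/2$.

*Remark.* Suppose that the diagonals are positive, all positive entries are at least $\delta$, and the union of any $B$ consecutive graphs is strongly connected. Every product of $(n-1)B$ consecutive matrices then has all entries at least $\delta^{(n-1)B}$. Hence Assumption 1 holds with $H=(n-1)B\lceil\delta^{-(n-1)B}\rceil$. In every network, counting the agents visited by the walk gives $H\ge(n-1)/2$.

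For a stochastic matrix $\Phi$, put $\tau(\Phi)=1-\max_i\min_l\Phi_{li}$. Then $\Phi=(1-\tau)\mathbf 1e_i^T+\tau\Phi'$ for some $i$ and some stochastic $\Phi'$. Applying $\Phi$ to $n$ points therefore multiplies their diameter by at most $\tau(\Phi)$.

**Lemma 1.** Let Assumption 1 hold. Suppose that for $\ell$ consecutive rounds agent $i$ has gain $b$ and all other agents have gain $1$. The backward product $\Phi$ of these rounds satisfies, for every $l$,

$$
\Phi_{li}\ge(1-2^{-\lfloor\ell/H\rfloor})(1-b)^\ell\ge1-\theta,\qquad \theta:=2^{-\lfloor\ell/H\rfloor}+b\ell. \tag{3}
$$

*Proof.* The entry $\Phi_{li}$ is the probability that the reverse-time walk from $l$ ends at $i$. Until it first reaches $i$, the walk follows $W$. It therefore reaches $i$ with probability at least $1-2^{-\lfloor\ell/H\rfloor}$. At each later step it stays there with probability at least $1-b$. ∎

### B. Balancing the Absolute Probability Sequence

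Theorem 2 of [1] asserts that $\pi(k)\to\frac1n\mathbf 1^T$ for certain sequences with $A(k)\to I$. Convergence to $I$ is not sufficient for this. If $W$ is fixed and irreducible with stationary vector $w$, and all agents use the gain $(k+2)^{-\lambda}$ with $0<\lambda<1$, then $\pi(k)=w$ for all $k$.

The further hypothesis in [1, Assumption 2] is that the diagonal entries of products of a fixed length are within a summable distance of $1$. Multiplying consecutive blocks shows that arbitrarily long products starting late enough have every diagonal entry above $2/3$. This contradicts the ergodicity implied by [1, Assumption 1]. We therefore use no result of [1], and instead balance the influences in expectation.

By Lemma 1, an agent that lowers its gain alone has influence almost $1$, wherever it sits in the network. Anonymous agents sometimes lower their gains together, and the outcome then depends on the network. We cancel that dependence by extrapolating to zero collision probability.

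**Definition 2 (Design).** Fix integers $\ell\ge1$ and $N$ with $n\le N\le2n$. A *design* is a list of triples $(p_j,b_j,c_j)$, $1\le j\le L$. A common index $J$ is drawn uniformly. Given $J$, each agent independently becomes a *speaker* with probability $p_J$. A speaker has gain $b_J$ and stretch $\sigma_i=Lc_J/p_J$. Every other agent has gain $1$ and stretch $\sigma_i=0$.

Let $\Phi$ be the backward product of $\ell$ consecutive matrices (2) with these gains. The design has *parameters* $(\varepsilon,S,\rho)$, where $S\ge1$ and $0<\rho\le1$, if

$$
\big|\mathbb E[\sigma_i\Phi_{li}]-1\big|\le\varepsilon,\qquad
\mathbb E\Big(\frac1N\sum_i|\sigma_i|\Big)^2\le S^2,\qquad
\mathbb E\,\tau(\Phi)\le1-\rho \tag{4}
$$

for all $l,i$, all starting times, and all networks satisfying Assumption 1.

**Theorem 1.** Let $r\ge2$ be an integer and let $\ell=rH$.

(a) There is a design, depending only on $N,H,r$, with all gains at least $1/(2r^3H)$ and

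$$
\varepsilon=220\,r2^{-r},\qquad S^2=20r^3,\qquad\rho=1/96.
$$

(b) For every $\beta\in(0,1)$ there is a design, depending only on $N,H,r,\beta$, with all gains at least $\beta$, $\varepsilon=2^{-r}$, and $S/\rho\le C_\beta^{\ell+N}$. The constant $C_\beta>1$ depends only on $\beta$.

*Proof.* Fix $l$ and $i$. Let $\Phi^{T,b}$ be the product when the agents in $T$ have gain $b$ and the rest have gain $1$. Define

$$
Q(p,b)=\sum_{T\ni i}p^{|T|-1}(1-p)^{n-|T|}\,\Phi^{T,b}_{li}.
$$

This is a polynomial of degree at most $n-1$ in $p$ and at most $\ell$ in $b$. Definition 2 and Lemma 1 give

$$
\mathbb E[\sigma_i\Phi_{li}]=\sum_jc_jQ(p_j,b_j),\qquad 1-2^{-r}\le Q(0,0)\le1. \tag{5}
$$

For complex $b$, each factor of $\Phi^{T,b}$ has absolute row sums at most $1+2|b|$. Hence, for complex $p$ and $b$,

$$
|Q(p,b)|\le(1+2|p|)^n(1+2|b|)^\ell. \tag{6}
$$

**Proof of Part (a).** Take $L=r$, $t_j=j^2/r^2$, and

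$$
p_j=\frac{t_j}{2N},\qquad b_j=\frac{t_j}{2\ell},\qquad c_j=2(-1)^{j-1}\binom{2r}{r+j}\Big/\binom{2r}{r}.
$$

Note that $|c_j|\le2$. If $R$ is a polynomial of degree less than $r$, then $x\mapsto R(x^2/r^2)$ has degree less than $2r$. Its central difference of order $2r$ vanishes:

$$
\sum_{j=-r}^r(-1)^j\binom{2r}{r+j}R(j^2/r^2)=0.
$$

Equivalently, $\sum_{j=1}^rc_jR(t_j)=R(0)$.

By (6), the polynomial $t\mapsto Q(t/2N,t/2\ell)$ is bounded by $e^4$ on $|t|\le2$. By Cauchy's estimate, its $m$th coefficient has modulus at most $e^42^{-m}$. On $[0,1]$ it is therefore within $e^42^{1-r}$ of its Taylor polynomial of degree $r-1$. Applying the preceding identity to this Taylor polynomial and using (5),

$$
\big|\mathbb E[\sigma_i\Phi_{li}]-1\big|\le2r\,e^42^{1-r}+2^{-r}\le220\,r2^{-r}.
$$

Given $J=j$, the number of speakers has second moment at most $np_j+(np_j)^2\le\frac32Np_j$. Thus

$$
\mathbb E\Big(\frac1N\sum_i|\sigma_i|\Big)^2\le\frac{3r}{2N}\sum_j\frac{c_j^2}{p_j}\le12r^3\sum_jj^{-2}\le20r^3.
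$$

The probability of exactly one speaker is

$$
\frac1r\sum_jnp_j(1-p_j)^{n-1}\ge\frac1r\sum_j\frac{t_j}8\ge\frac1{24}.
$$

On that event, Lemma 1 gives $\tau(\Phi)\le2^{-r}+\frac12\le\frac34$. This yields $\rho=1/96$.

**Proof of Part (b).** Put $\eta=(1-\beta)/2$ and $L=\ell+N$. Let $t_1,\dots,t_L$ be equally spaced from $\beta$ to $\beta+\eta$. Take

$$
p_j=b_j=t_j,\qquad c_j=\prod_{m\ne j}\frac{t_m}{t_m-t_j}.
$$

The polynomial $Q(t,t)$ has degree less than $L$. Lagrange interpolation gives $\sum_jc_jQ(t_j,t_j)=Q(0,0)$, so (5) yields $\varepsilon=2^{-r}$. Moreover,

$$
|c_j|\le\frac{((L-1)/\eta)^{L-1}}{(j-1)!\,(L-j)!}\le(2e/\eta)^{L-1}.
$$

We may therefore take $S=L(2e/\eta)^L/\beta$. Agent 1 is the only speaker with probability at least $\beta\eta^N$. In that case Lemma 1 gives $\Phi_{l1}\ge\eta^\ell/2$ for all $l$. We may take $\rho=\beta\eta^L/2$. ∎

A *slot* consists of one *step round*, in which all gains are $1$, followed by $\ell$ *relay rounds*, in which the speakers lower their gains.

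**Corollary 1.** Let Assumption 1 hold, and let successive slots use independent draws of a design with parameters $(\varepsilon,S,\rho)$. Almost surely, $A(t)\cdots A(k)\to\mathbf 1\pi(k)$ for every $k$. At every step round $k$,

$$
\big|\mathbb E[\sigma_i\,\pi_i(k+1)]-1\big|\le\varepsilon\qquad\text{for all }i.
$$

*Proof.* The product of the coefficients $\tau$ of $m$ successive slots is nonincreasing in $m$ and has expectation at most $(1-\rho)^m$. It tends to zero almost surely. The intervals spanned by each column of the backward product are nested and shrink to a point, which proves convergence. Finally, $\pi(k+1)=\pi(k+\ell+1)\Phi$ with independent factors, so (4) applies. ∎

## IV. Application to Subgradient Methods

Let $F^*$ be the minimum of $F$ on $\mathcal X$. Sections IV-A and IV-B use the following normalization. Other diameters and Lipschitz constants reduce to it by rescaling.

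**Assumption 2.** The set $\mathcal X\subset\mathbb R^d$ is nonempty, compact and convex, has diameter at most $1$, and contains the initial iterates. Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and its subgradients on $\mathcal X$ have norm at most $1$. Each agent uses a fixed measurable selection of subgradients.

The next lemma converts averaged bounds into last-iterate bounds.

**Lemma 2.** Let $e_0\ge0$. Suppose that

$$
\sum_{m=1}^M\phi_m\le1+Me_0,\qquad \sum_{m=u}^M(\phi_m-\phi_u)\le(M-u+1)e_0\quad(1\le u\le M).
$$

Then $\phi_M\le1/M+e_0(2+\ln M)$.

*Proof.* Let $\bar\phi_j$ be the mean of the last $j$ terms. The second hypothesis gives $\bar\phi_{j+1}\le\phi_{M-j}+e_0$. Therefore

$$
j\bar\phi_j=(j+1)\bar\phi_{j+1}-\phi_{M-j}\le j\bar\phi_{j+1}+e_0.
$$

Divide by $j$, sum over $j<M$, and use $\bar\phi_M\le1/M+e_0$. ∎

### A. Convex Local Objective Functions

Use independent draws of a design in successive slots. Set $s_i=\alpha\sigma_i/N$ in step rounds and $s_i=0$ in relay rounds. This is a blind rule.

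**Lemma 3.** Let Assumptions 1 and 2 hold, and let the agents start at a common point. For a design with parameters $(\varepsilon,S,\rho)$, every $\alpha>0$, every $K\ge2$ and every $i$,

$$
\mathbb EF(x_{i,K})-F^*\le C\Big[\frac{\ell}{\alpha K}+\Big(\varepsilon+\frac{\alpha S^2}{\rho^2}\Big)\ln K\Big]. \tag{7}
$$

*Proof.* Let $x_i^m$ be the iterates at the start of slot $m\ge1$, and let $\Delta_m$ be their diameter. Let $\Phi^m$ be the relay product of that slot, and put $Z_m=\frac1N\sum_i|\sigma_i|$. Since projection is nonexpansive,

$$
\Delta_{m+1}\le\tau(\Phi^m)\Delta_m+\alpha Z_m.
$$

The coefficient $\tau(\Phi^m)$ is independent of $\Delta_m$ and has $L^2$ norm at most $\sqrt{1-\rho}\le1-\rho/2$. Since $\Delta_1=0$,

$$
\|\Delta_m\|_{L^2}\le2\alpha S/\rho. \tag{8}
$$

Let $k$ be the step round of slot $m$. Write $v_i=\sum_jW_{ij}(k)x_j^m$ and $g_i=g_{i,k}$. Both are determined before the draw for this slot. Let $z\in\mathcal X$ also be determined before that draw. The relay rounds only form convex combinations, so

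$$
\|x_l^{m+1}-z\|^2\le\sum_i\Phi^m_{li}\Big(\|v_i-z\|^2-2s_i\langle g_i,v_i-z\rangle+s_i^2\Big).
$$

Assumption 2 gives

$$
|\langle g_i,v_i-z\rangle|\le1,\qquad \langle g_i,v_i-z\rangle\ge f_i(x_1^m)-f_i(z)-2\Delta_m.
$$

Put $\bar\alpha=\alpha n/N\in[\alpha/2,\alpha]$ and $U_m=\max_l\mathbb E\|x_l^m-z\|^2$. The matrix $\mathbb E[\Phi^m]W(k)$ is deterministic and stochastic. Taking expectations and using (4) and (8), we obtain

$$
U_{m+1}\le U_m-2\bar\alpha\,\mathbb E[F(x_1^m)-F(z)]+e_1, \tag{9}
$$

where $e_1=2\alpha\varepsilon+9\alpha^2S^2/\rho^2$.

Let $\phi_m=2\bar\alpha\,\mathbb E[F(x_1^m)-F^*]$ and $M=\lfloor K/(\ell+1)\rfloor+1$. First sum (9) over $1\le m\le M$ with $z$ a minimizer, for which $U_1\le1$. Then sum it over $u\le m\le M$ with $z=x_1^u$, for which $U_u\le\mathbb E\Delta_u^2\le e_1$. These two sums give the hypotheses of Lemma 2 with $e_0=2e_1$.

Since $K/(2\ell)\le M\le K$, Lemma 2 proves (7) for $x_1^M$. Round $K$ belongs to slot $M$, so $\|x_{i,K}-x_1^M\|\le\Delta_M+\alpha Z_M$. This has expectation at most $3\alpha S/\rho$, which is absorbed in (7). ∎

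**Theorem 2.** Let Assumptions 1 and 2 hold, let the agents start at a common point, and let $n\le N\le2n$.

(a) For every $K\ge2$ there is a blind rule, depending only on $N,H,K$, with floor $c/(H\ln^3K)$, such that

$$
\mathbb EF(x_{i,K})-F^*\le C\sqrt{H/K}\,\ln^{5/2}K\qquad\text{for all }i.
$$

(b) For every fixed $\beta\in(0,1)$ there are blind rules, depending only on $N,H,K,\beta$, with floor $\beta$ and expected error $O(K^{-c_\beta/H})$ at round $K$. Here $c_\beta>0$ depends only on $\beta$, and the implied constant depends on $N,H,\beta$.

Both rules use a shared seed and steps of both signs.

*Proof.* For (a), use Theorem 1(a) with $r=\lceil\log_2K\rceil+1$ and $\alpha=r^{-3/2}\sqrt{H/K}$. The three terms of (7) are at most constant multiples of $r^{5/2}\sqrt{H/K}$, $r^2/K$ and $r^{5/2}\sqrt{H/K}$.

For (b), take $K$ large and use Theorem 1(b) with $r=\lfloor\ln K/(8H\ln C_\beta)\rfloor$ and $\alpha=K^{-1/2}$. Then $S^2/\rho^2\le C_\beta^{2N}K^{1/4}$. The bound (7) becomes $O((2^{-r}+K^{-1/4})\ln K)$. ∎

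The next theorem shows that knowing the network would save at most the logarithmic factor in the worst case.

**Theorem 3.** Let $n\ge2$, $H\ge32n$ and $K\ge1$. There are a constant network satisfying Assumption 1, a planar linear problem satisfying Assumption 2, and a common starting point with the following property. For all gains in $[0,1]$ and all real steps,

$$
F(x_{i,k})-F^*\ge c\min\{1,\sqrt{H/K}\}\qquad\text{for all }i\text{ and all }k\le K.
$$

*Proof.* Split the agents into groups $V_+$ and $V_-$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Let $p=4/H$. Each row of $W$ spreads weight $1-p$ uniformly over its own group and weight $p$ uniformly over the other.

Fix a target agent. The walk reaches the target's group within $\lceil H/2\rceil$ steps with probability at least $1-e^{-2}$. It stays in that group for the next $2n$ steps with probability at least $1-2np\ge3/4$. Given this, it visits the target with probability at least $1-e^{-2}$. The product exceeds $1/2$, so Assumption 1 holds.

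Let $\eta^2=\min\{1/4,H/(32K)\}$ with $\eta>0$, and let

$$
\mathcal X=\{(u,v):0\le u\le\tfrac12,\ |v|\le\eta u\}.
$$

All agents start at $(\frac12,0)$. Agents in $V_\pm$ have $f_i=\frac12(\eta u\pm v)$, except that one agent in $V_+$ has $f_i=0$ when $n$ is odd. Then $F^*=0$ and $F\ge\eta u/3$.

Define $\psi_\pm=u\mp\eta v$. We use three facts.

1. A step of either sign by an agent in $V_\pm$ leaves $\psi_\pm$ unchanged before projection.
2. On $\mathcal X$ we have $|\psi_+-\psi_-|\le\eta^2$.
3. For every $w\in\mathbb R^2$, $\psi_\pm(\mathcal P_{\mathcal X}w)\ge\min\{3/8,\psi_\pm(w)\}$.

To check the third, let $y=\mathcal P_{\mathcal X}w$. If $y$ has first coordinate $1/2$, then $\psi_\pm(y)\ge(1-\eta^2)/2\ge3/8$. Otherwise $(1,\mp\eta)$ is a feasible direction at $y$, so $\langle w-y,(1,\mp\eta)\rangle\le0$.

Each row of $A(k)$ puts weight at most $p$ on the other group. By induction, for $i\in V_\pm$ and $k\le K$,

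$$
\psi_\pm(x_{i,k})\ge\tfrac38-kp\eta^2\ge\tfrac14.
$$

Since $\psi_\pm\le5u/4$ on $\mathcal X$, every such iterate has $u\ge1/5$. Hence $F(x_{i,k})\ge\eta/15$. ∎

### B. Nonnegative Steps and Vanishing Weights

We now give up both the shared seed and the negative steps. Each agent draws one private number $u_i$, uniform on $[0,1)$, and never transmits it.

Time is divided into *frames*. A frame with parameters $(q,\ell,b,\alpha)$ has $q$ slots, numbered from $0$, each with $\ell$ relay rounds. Agent $i$ speaks in slot $\lfloor qu_i\rfloor$. It uses step $\alpha$ in the step round of that slot and gain $b$ in its relay rounds. At all other times it uses step $0$ and gain $1$.

A frame is *clean* if no two agents share a slot. This holds whenever $q\gamma\ge1$, where $\gamma=\min_{i\ne j}|u_i-u_j|$. A union bound gives $\mathbb P(\gamma<t)\le n^2t$.

**Lemma 4.** Let Assumptions 1 and 2 hold. Consider a clean frame in which the number $\theta$ of (3) is at most $1/2$, and put $\bar\alpha=n\alpha$. Let $y,y'$ be the iterates of a fixed agent at the start and end of the frame. Let $\Delta,\Delta'$ be the diameters of the iterates at those times.

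All iterates in the frame are within $\Delta+\bar\alpha$ of $y$, and $\Delta'\le\Delta/2+2\theta\alpha$. Moreover, for all $z\in\mathcal X$,

$$
\|y'-z\|^2\le\|y-z\|^2-2\bar\alpha\,(F(y)-F(z))+11(\Delta+\bar\alpha\theta+\bar\alpha^2). \tag{10}
$$

*Proof.* Mixing and projection do not increase the largest distance to $y$. Each of the $n$ steps increases it by at most $\alpha$. This proves the first claim.

Number the agents in speaking order. Let $\mathcal C_j$ be the convex hull of the iterates after the slot of speaker $j$, and let $\mathcal C_0$ be the initial hull. Rounds without steps keep the iterates in the current hull. Define $D_0=\Delta$ and $D_j=\theta(D_{j-1}+\alpha)$. Then

$$
D_j\le2^{-j}\Delta+2\theta\alpha,\qquad\sum_{j=0}^nD_j\le2\Delta+2\bar\alpha\theta. \tag{11}
$$

Suppose that $\mathcal C_{j-1}$ has diameter at most $D_{j-1}$. Speaker $j$ moves to $x'=\mathcal P_{\mathcal X}[v-\alpha g]$, where $g\in\partial f_j(x)$ and $x,v\in\mathcal C_{j-1}$. The iterates then have diameter at most $D_{j-1}+\alpha$. By Lemma 1, $\mathcal C_j$ has diameter at most $D_j$ and lies within $D_j$ of $x'$. Induction and (11) prove the bound on $\Delta'$.

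Choose $w_j\in\mathcal C_j$ with $w_0=y$ and $w_n=y'$. The function $\|\cdot-z\|^2$ is $2$-Lipschitz on $\mathcal X$, so

$$
\|w_j-z\|^2\le\|w_{j-1}-z\|^2+2D_{j-1}+2D_j-2\alpha\langle g,v-z\rangle+\alpha^2.
$$

By the first claim, $\langle g,v-z\rangle\ge f_j(y)-f_j(z)-3(\Delta+\bar\alpha)$. After summing over $j$, the error terms total at most

$$
8\Delta+8\bar\alpha\theta+7\bar\alpha^2+6\bar\alpha\Delta.
$$

Since $\Delta\le1$, we have $6\bar\alpha\Delta\le3\bar\alpha^2+3\Delta$, and (10) follows. ∎

**Theorem 4.** Let Assumptions 1 and 2 hold.

(a) For every sequence $\beta_k\in[0,1]$ tending to zero, there is a private blind descent rule with floor $\beta_k$ under which all iterates almost surely converge to one common minimizer of $F$ on $\mathcal X$. The rule depends only on $(\beta_k)$.

(b) There is a single private blind descent rule, with positive gains and no parameters, such that almost surely

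$$
F(x_{i,k})-F^*=O(k^{-1/2}\ln^{5/2}k)\qquad\text{for all }i.
$$

The implied constant depends on $n$, $H$ and the private seeds.

(c) For every $K\ge2$ and $\beta\in[0,1]$, there is a private blind descent rule with floor $\beta$, depending only on $K,H,\beta$, such that

$$
\mathbb EF(x_{i,K})-F^*\le C\big(\beta H+n\sqrt{H/K}\big)\ln^2K\qquad\text{for all }i.
$$

*Proof.* Let $y_m$ and $\Delta_m$ be the quantities $y$ and $\Delta$ of Lemma 4 for frame $m$.

**Proof of Part (a).** Stage $r=1,2,\dots$ consists of $M_r\ge1$ frames with

$$
q=\ell=r,\qquad b=r^{-2},\qquad\alpha=1/(rM_r).
$$

Choose $M_r$ so large that $\beta_k\le(r+1)^{-2}$ at all times after stage $r$. The floor is then respected.

Almost surely $\gamma>0$, so all late frames are clean and satisfy $\theta\le2/r$. Summing by stages gives

$$
\sum_m\alpha_m=\infty,\qquad\sum_m(\alpha_m\theta_m+\alpha_m^2)<\infty.
$$

The recursion for $\Delta_m$ gives $\sum_m\Delta_m<\infty$. The errors in (10) are therefore summable. For every minimizer $z$, it follows that $\|y_m-z\|$ converges and that $\sum_m\alpha_m(F(y_m)-F^*)<\infty$.

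By compactness, a subsequence of $y_m$ converges to a minimizer. Taking that minimizer as $z$ shows that the whole sequence converges. All other iterates have the same limit because $\Delta_m+n\alpha_m\to0$.

**Proof of Part (b).** Take

$$
q_m=\lceil\ln(m+1)\rceil,\qquad\ell_m=q_m^2,\qquad\alpha_m=m^{-1/2},\qquad b_m=\alpha_m/\ell_m.
$$

Late frames are clean and satisfy $\theta_m\le2m^{-1/2}$. Thus $\Delta_m$ and the error in (10) are $O(1/m)$.

Put $\phi_m=2n\alpha_m(F(y_m)-F^*)$. The steps are nonincreasing, so for $m\ge u$,

$$
\phi_m-\phi_u\le2n\alpha_m(F(y_m)-F(y_u)).
$$

Sum (10), first with $z$ a minimizer and then with $z=y_u$. This gives the hypotheses of Lemma 2 on the frames $M/2\le m\le M$, with $e_0=O(1/M)$. Hence $F(y_M)-F^*=O(M^{-1/2}\ln M)$. The iterates of frame $M$ are within $O(M^{-1/2})$ of $y_M$, and the first $M$ frames take $O(M\ln^3M)$ rounds. The claim follows.

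**Proof of Part (c).** The frames now lengthen toward the horizon, so that even agents with close numbers $u_i$ are eventually separated. Set

$$
r=\lceil\log_2K\rceil+1,\qquad\ell=rH,\qquad b=\beta,\qquad T=\Big\lfloor\frac K{(\ell+1)(2+\ln K)}\Big\rfloor.
$$

Run $T$ frames with step $\alpha=T^{-1/2}$, where the $j$th frame from the end has $\lceil T/j\rceil$ slots. They contain at most $T(2+\ln K)$ slots and so fit within $K$ rounds. In the remaining rounds, or throughout if $T=0$, use gain $1$ and step $0$.

The error never exceeds $1$, so we may assume that $(\beta H+n\sqrt{H/K})r^2$ is below a small absolute constant. Then

$$
\theta\le\frac1{2K}+\beta rH\le\frac12,\qquad K^{-1/2}\le\bar\alpha=\frac n{\sqrt T}\le Cnr\sqrt{H/K}\le1.
$$

The last $M=\lfloor\gamma T\rfloor$ frames are clean. Suppose that $M\ge2r$. After the first $r$ of these frames, the diameter at the start of each frame is at most $2^{-r}+4\theta\alpha\le\bar\alpha^2+4\theta\alpha$. Apply (10) and Lemma 2 to the remaining frames, as in Part (b). This gives

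$$
F(x_{i,K})-F^*\le\frac1{\bar\alpha M}+Cr(\bar\alpha+\theta).
$$

The bound $\mathbb P(\gamma<t)\le n^2t$ gives $\mathbb P(M<2r)\le2r\bar\alpha^2$. It also gives

$$
\mathbb E\big[\mathbf 1_{M\ge1}/M\big]\le\mathbb E\min\Big\{1,\frac2{\gamma T}\Big\}\le\int_0^1\min\Big\{1,\frac{2\bar\alpha^2}t\Big\}dt\le Cr\bar\alpha^2.
$$

The expected error is therefore at most $Cr(\bar\alpha+\theta)$, as required. ∎

The term $\beta H$ cannot be removed. A positive floor lets a change in the network imitate a change in the objective.

**Theorem 5.** Let $H\ge4$, $0<\beta\le1$ and $\kappa=\min\{1/2,\beta H/8\}$. There are two instances with two agents, satisfying Assumptions 1 and 2, with the following property. If both are run with the same gains in $[\beta,1]$ and the same nonnegative steps, their errors $F(x_{i,k})-F^*$ add up to at least $\kappa/8$ for every $i$ and $k$.

*Proof.* Take $\mathcal X=[0,1]$ and start both agents at $1/2$. The two instances are

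$$
\begin{aligned}
&W_{12}=\tfrac14,&&W_{21}=\tfrac2H,&&f_1=-(1-\kappa)x,&&f_2=(1-\tfrac\kappa2)x;\\
&W'_{12}=\tfrac12,&&W'_{21}=\tfrac1H,&&f'_1=-x,&&f'_2=f_2.
\end{aligned}
$$

All off-diagonal entries are at least $1/H$, so Assumption 1 holds. The errors are $\kappa x/4$ in the first instance and $\kappa(1-x')/4$ in the second.

We omit the time index. In the primed run, mixing preserves the order of the two iterates, agent 1 steps up, and agent 2 steps down. Hence $D:=x_1'-x_2'\ge0$ at all times. Define

$$
z_1=x_1'-\kappa D,\qquad z_2=x_2',
$$

so that $z_1-z_2=(1-\kappa)D$. One round of the primed run gives

$$
(x_1')^+\le x_1'-\tfrac{a_1}2D+s_1,\qquad(x_2')^+\le x_2'+\tfrac{a_2}HD.
$$

Since $\kappa a_2/H\le\beta/8\le(1-\kappa)a_1/4$, it follows that

$$
z_1^+\le\min\Big\{1,\ z_1-\tfrac{a_1}4(z_1-z_2)+(1-\kappa)s_1\Big\}.
$$

Since $D\le2(z_1-z_2)$, the primed update of agent 2 also gives

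$$
z_2^+\le\max\Big\{0,\ z_2+\tfrac{2a_2}H(z_1-z_2)-(1-\tfrac\kappa2)s_2\Big\}.
$$

These right-hand sides are the update of the first instance applied to $z$. That update is nondecreasing in both coordinates. By induction, $x_i\ge z_i\ge x_i'-\kappa$ at all times. The sum of the errors is at least $\kappa(1-\kappa)/4\ge\kappa/8$. ∎

A blind rule can be run on both instances with the same seeds. Theorems 4(a) and 5 therefore give the following criterion.

**Corollary 2.** Let $\beta_k\in[0,1]$ be nonincreasing. A blind descent rule with floor $\beta_k$ whose error tends to zero almost surely on every instance satisfying Assumptions 1 and 2 exists if and only if $\beta_k\to0$.

Negative steps are thus essential in Theorem 2. At the floor of Theorem 2(a), with $H\ge4$, every blind descent rule has expected error at least $c/\ln^3K$ on some two-agent instance.

### C. Non-Convex Local Objective Functions

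Now let $\mathcal X=\mathbb R^d$. We use the frames of Section IV-B with one change to (1): each agent evaluates its gradient at the start of the frame and stores it until its slot. Only iterates are transmitted.

**Theorem 6.** Let Assumption 1 hold and let $n\le N\le2n$. Let each $f_i$ be nonnegative with a $1$-Lipschitz gradient. Let all agents start at $y_0$, and put $\Lambda=F(y_0)$.

For $M\ge1$ and $\varepsilon,\zeta\in(0,1/2]$, there are frame parameters, depending only on $N,H,M,\varepsilon,\zeta$, such that $M$ frames take

$$
O\big(n^2H\zeta^{-1}M\ln(nM/\varepsilon)\big)
$$

rounds and the following holds with probability at least $1-\zeta$. The iterates $y_m$ of any agent after $m$ frames satisfy

$$
\min_{m<M}\|\nabla F(y_m)\|^2\le8\Lambda/M.
$$

If also $\frac12\|\nabla F\|^2\ge\mu(F-F^*)$ on $\mathbb R^d$, where $F^*=\inf F$ and $0<\mu\le1$, then

$$
F(y_M)-F^*\le\big((1-\mu/2)^M+\varepsilon\big)\Lambda.
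$$

*Proof.* Put $\theta_0=10^{-2}\sqrt{\varepsilon/(NM)}$ and take

$$
q=\lceil N^2/\zeta\rceil,\qquad\ell=H\lceil\log_2(2/\theta_0)\rceil,\qquad b=\frac{\theta_0}{2\ell},\qquad\alpha=\frac1N.
$$

Then $\theta\le\theta_0$ and $\bar\alpha=n\alpha\in[1/2,1]$. The slot assignment is the same in every frame, and it is clean with probability at least $1-\zeta$. We work on that event.

Let $G=4\sqrt{n\Lambda}$. We prove by induction that $F(y_m)\le(1+m\varepsilon/M)\Lambda$ and that the diameter after $m$ frames satisfies $\Delta_m\le4\theta G$.

Assume these bounds for some $m<M$. Nonnegativity and smoothness give $\|\nabla f_i(y_m)\|^2\le2f_i(y_m)\le4n\Lambda$. Each stored gradient $g_i$ is within $\Delta_m$ of $\nabla f_i(y_m)$, so $\|g_i\|\le G$.

Repeat the hull argument of Lemma 4 with step length $\alpha G$. It gives $\Delta_{m+1}\le\Delta_m/2+2\theta G\le4\theta G$ and

$$
\|w_j-w_{j-1}+\alpha g_j\|\le D_{j-1}+D_j.
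$$

Summing over $j$ yields

$$
y_{m+1}=y_m-\bar\alpha\nabla F(y_m)+\xi_m,\qquad\|\xi_m\|\le5\Delta_m+4\theta G\le24\theta G.
$$

In particular, $\|\xi_m\|^2\le\varepsilon\Lambda/M$. By smoothness and $\bar\alpha\in[1/2,1]$,

$$
\begin{aligned}
F(y_{m+1})&\le F(y_m)-\frac{\bar\alpha}2\|\nabla F(y_m)\|^2+\frac{\|\xi_m\|^2}{2\bar\alpha}\\
&\le F(y_m)-\frac14\|\nabla F(y_m)\|^2+\frac{\varepsilon\Lambda}M.
\end{aligned}
$$

This closes the induction. Summing proves the first claim. Inserting the PL inequality and iterating proves the second. ∎

Taking $M=\lceil8/\varepsilon\rceil$ gives the $\varepsilon^{-1}\ln(1/\varepsilon)$ dependence of [8] without indices or auxiliary messages. The price is a failure probability $\zeta$ and a factor $n^2/\zeta$ in the number of rounds.

## V. Worked Example

The cancellation in Theorem 1 can be seen by hand. Consider two agents and an idealized slot with speaker gain $0$ and arbitrarily many relay rounds. Suppose that the absolute probability vector at the end of the slot is $w=(0.9,0.1)$.

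A lone speaker has influence $1$. Two speakers both keep their values, so their influences are $w_1$ and $w_2$. When the speaking probability is $p$, a speaker $i$ therefore has expected influence $Q_i(p)=1-p+pw_i$.

| Agent | $Q_i(1/2)$ | $Q_i(1)$ | $2Q_i(1/2)-Q_i(1)$ |
|---|---|---|---|
| 1 | 0.95 | 0.90 | 1 |
| 2 | 0.55 | 0.10 | 1 |

The last column equals $1$ for every $w$, so the agents never need to estimate it. Theorem 1(a) performs the same cancellation for $n$ agents, to accuracy $\varepsilon$, using $O(\ln(1/\varepsilon))$ speaking probabilities.

## VI. Conclusion

On synchronous time-varying directed networks with bounded hitting time, random local weights and steps remove the bias of the row-stochastic subgradient method for convex Lipschitz problems on compact convex sets. With a shared seed, signed steps and suitable tuning, the worst-case error is within a logarithmic factor of the best that (1)–(2) can achieve when $H\ge32n$. For blind rules with nonnegative steps, exact convergence is possible precisely when the nonincreasing floor on the gains vanishes.

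We have not determined whether the logarithmic factors, or the factor $n$ in Theorem 4(c), are necessary. Theorem 5 also leaves open what a positive floor costs when nonnegative steps may depend on received messages.
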